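\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sv}{sv}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tO}{\tilde{O}}

\title{Query Learning Unitaries of Bounded Pauli $\ell_1$-Norm\\ on Inputs of Every Min-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the cost of learning an $n$-qubit unitary $U$ with Pauli $\ell_1$-norm at most $L$ depends on how mixed its inputs are. Honjani and Heidari showed that polynomially many queries suffice when the input marginal is maximally mixed, and that $\Omega(2^{n/2})$ are needed when it is arbitrary. For learners that query $U$ and $U^\dagger$, we determine the complexity at both ends and everywhere in between. Let $N=2^n$ and $h=\min\{L/\epsilon,N\}^2$. Error $\epsilon$ in the diamond distance restricted to inputs of min-entropy at least $\log_2k$ takes
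\[
\tilde\Theta\Big(\frac{h}{\epsilon}\sqrt{1+\frac{N}{k+h}}\Big)
\]
queries. For constant $L$ and $\epsilon$, learning in the unrestricted diamond distance therefore costs one Grover search, up to $\mathrm{poly}(n)$ factors.

The upper bound holds for every class of unitaries, with $h$ replaced by the metric entropy. In particular, any one of $M$ unitaries that are pairwise $\epsilon$-far in diamond distance can be identified with $\tO((\sqrt{N\log M}+\log M)/\epsilon)$ queries. This extends the optimal bound for Boolean oracle identification to noncommuting oracles. The main step locates all the directions on which a hypothesis errs by differentiating a convex projection.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learned model of a quantum process is only as useful as the set of inputs on which it can be trusted. The diamond distance asks for accuracy on every input. Learning an arbitrary unitary of dimension $N=2^n$ in this metric takes $\Theta(N^2/\epsilon)$ queries \cite{HKOT}. To do better one must restrict the unitary, the inputs, or both.

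Honjani and Heidari \cite{HH} studied a class for which the choice of inputs is decisive. Write $U=\sum_{\mathbf s}\alpha_{\mathbf s}\sigma^{\mathbf s}$ in the Pauli basis, and let $\mathcal C_L$ be the set of unitaries with $\sum_{\mathbf s}|\alpha_{\mathbf s}|\le L$. The class $\mathcal C_3$ contains the Grover oracles, so learning it in diamond distance needs $\Omega(2^{n/2})$ queries. They then introduced the \emph{restricted diamond distance}, in which the marginal of the input must lie in a prescribed set. When that set is $\{I/N\}$, they learn $\mathcal C_L$ with $\tO(L^8/\epsilon^{16})$ queries.

Many inputs are neither maximally mixed nor arbitrary. Examples are registers with a few clean qubits and thermal states. This suggests a question: \textit{what does each bit of purity in the input cost the learner, and is unstructured search the only reason that purity costs anything?}

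The second part is delicate because the unitaries in $\mathcal C_L$ have no common eigenbasis. A wrong hypothesis about a Boolean oracle errs on a string, which can be searched for and written down. A wrong hypothesis about a unitary errs on an unknown vector with $N$ amplitudes. Even for constant $L$, the only upper bound in diamond distance that we know of in the literature is that of full tomography.

\subsection{Summary of the main results}

Let $d_k$ be the diamond distance restricted to input marginals $\rho\preceq I/k$, that is, to min-entropy at least $\log_2k$. Then $d_1$ is the diamond distance and $d_N$ is the uniformly restricted distance of \cite{HH}. Unless stated otherwise, the learner may query $U$ and $U^\dagger$. Our first result combines Theorems \ref{th:upper} and \ref{th:lower}.

\begin{result}\label{res:main}
Let $L\ge2$, $0<\epsilon\le1/200$, $1\le k\le N$ and $h=\min\{L/\epsilon,N\}^2$. Up to factors polynomial in $\log(N/\epsilon)$, the query complexity of learning $\mathcal C_L$ to error $\epsilon$ in $d_k$ is
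\[
\frac h\epsilon\sqrt{1+\frac N{k+h}}.
\]
\end{result}

Suppose that $L/\epsilon\le\sqrt N$. Maximally mixed inputs then cost $L^2/\epsilon^3$ queries. Each bit of min-entropy removed multiplies the cost by about $\sqrt2$, until $2\log_2(L/\epsilon)$ bits remain. The remaining bits are free, and the worst case costs $L\sqrt N/\epsilon^2$. When $L/\epsilon\ge\sqrt N$, restricting the inputs saves only logarithmic factors.

Second, the algorithm uses nothing about $\mathcal C_L$ except its covering numbers (Corollary \ref{cor:class}).

\begin{result}\label{res:general}
Every class of unitaries that has an operator-norm net of size $e^H$ at scale $\epsilon/\mathrm{polylog}(N/\epsilon)$ can be learned to error $\epsilon$ in $d_k$ with $\tO\big(\frac H\epsilon\sqrt{1+N/(k+H)}\big)$ queries. In diamond distance this is $\tO((\sqrt{NH}+H)/\epsilon)$.
\end{result}

Up to logarithmic factors, Result \ref{res:general} contains the optimal bounds for Boolean oracle identification \cite{Kothari} and for unitary tomography with inverse queries \cite{HKOT}. It also determines, in this access model, the cost of learning $g$-gate circuits in diamond distance. For $g$ at least a large multiple of $n$, the bounds of \cite{Zhao} are $\Omega(\sqrt N/\epsilon)$ and $\tO(Ng/\epsilon)$.

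The proof has three steps. We first convert quantum queries into classical matrix products with Gaussian noise. The price is the norm of the input times the norm of the noiseless output. Next, at constant accuracy, $\tO(\sqrt{NH}+H)$ queries give a hypothesis whose error has at most $H$ large singular values. Removing these in the same way would cost $\tO(\sqrt N\,H)$. Instead, we find a slightly larger subspace that nearly contains all of their singular vectors, and recurse inside it. To find it, we run a noisy power method and project the result onto a known convex set. The subspace is read off from the \emph{derivative} of this projection.

Third, inverse queries cannot be dropped (Proposition \ref{prop:forward}). This part adapts known arguments \cite{RS,Allen}.

\begin{result}\label{res:forward}
With forward queries only, learning $\mathcal C_3$ to error $1/10$ in $d_k$ takes $\Omega(N/k)$ queries.
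\end{result}

The lower bound of \cite{HH} appears as $\Omega(2^n)$ in their theorem and as $\Omega(2^{n/2})$ in their abstract and proof. Results \ref{res:main} and \ref{res:forward} show that the first is true for forward queries, and that the second is tight once $U^\dagger$ is available.

Table \ref{tab} compares the bounds. Our algorithms are not time efficient, and their logarithmic factors have large exponents that we have not optimized.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
\textbf{Work}&\textbf{Class}&\textbf{Metric}&\textbf{Access}&\textbf{Queries}\\\hline
\cite{HH}&$\mathcal C_L$&$d_N$&$U$&$\tO(L^8/\epsilon^{16})$\\
\cite{HH}&$\mathcal C_3$&$d_1$&$U,U^\dagger$&$\Omega(\sqrt N)$\\
\cite{HKOT}&all unitaries&$d_1$&$U$&$\Theta(N^2/\epsilon)$\\
\cite{Zhao}&$g$ gates&$d_1$&$U$&$\tO(Ng/\epsilon)$\\
\cite{Kothari}&$e^H$ Boolean oracles&exact&$U=U^\dagger$&$O(\sqrt{NH})$\\\hline
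Theorems \ref{th:upper}, \ref{th:lower}&$\mathcal C_L$&$d_k$&$U,U^\dagger$&$\tilde\Theta\big(\frac h\epsilon\sqrt{1+N/(k+h)}\big)$\\
Corollary \ref{cor:class}&metric entropy $H$&$d_1$&$U,U^\dagger$&$\tO((\sqrt{NH}+H)/\epsilon)$
\end{tabular}
\caption{Query bounds for learning unitaries, with $h=\min\{L/\epsilon,N\}^2$.}\label{tab}
\end{table}

\paragraph{Organization}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:pre} fixes notation. Section \ref{sec:find} develops the three subroutines, and Section \ref{sec:learn} assembles them into a learner for arbitrary classes. Section \ref{sec:l1} applies it to $\mathcal C_L$, and Section \ref{sec:lb} proves the lower bounds. Sections \ref{sec:examples} and \ref{sec:conclusion} give further applications and open problems.

\section{Related Work}\label{sec:related}

Haah, Kothari, O'Donnell and Tang \cite{HKOT} settled unitary tomography in diamond distance. We borrow from them the strategy of halving the error in each round, and the use of fractional reflections as hard instances. Zhao et al.\ \cite{Zhao} apply hypothesis selection to a net of circuits, and reach diamond distance by making the average-case error exponentially small. Dimension-free bounds in diamond distance are known for unitaries of small Pauli dimension \cite{GL} and for nearly sparse unitaries \cite{HH}. Dutt et al.\ \cite{Dutt} learn unitaries of bounded Clifford extent in quasipolynomial time, in the normalized Frobenius norm. He et al.\ \cite{He} study classical shadows of arbitrary unitaries, which need at least order $N$ queries.

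The closest precedent for Result \ref{res:general} is oracle identification \cite{AIK}. Kothari \cite{Kothari} showed that for $N<M\le2^N$, identifying one of $M$ known $N$-bit strings takes $\Theta\big(\sqrt{N\log M/(1+\log(N/\log M))}\big)$ queries in the worst case. His algorithm searches an ordered list of positions for a disagreement, so it depends on a common eigenbasis. In numerical linear algebra, Amsel et al.\ \cite{Amsel} approximate a matrix from a family of size $M$ in Frobenius norm, using $\tO(\sqrt{\log M})$ exact matrix-vector products. Our products are noisy and are charged according to their size.

Tang and Wright \cite{TW} showed that amplitude amplification needs inverse queries. Allen et al.\ \cite{Allen} determine the cost of \emph{certifying} a Hamiltonian in a scale of norms from average case to worst case, with and without time reversal. They also prove that search with an unknown marking phase takes linearly many forward queries. This essentially contains the case $k=1$ of Result \ref{res:forward}.

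Several of our tools are classical. The noisy power method was analyzed by Hardt and Price \cite{HP}. The divergence of an estimator appears in Stein's unbiased risk estimate \cite{Stein}, and Meyer and Woodroofe \cite{MW} use the divergence of a convex projection as an effective dimension. We use a partial trace of the same derivative to obtain an actual subspace. Our Gaussian sampling lemma is related to tomography with state-preparation unitaries \cite{ACGN}, but its cost does not depend on the dimension.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A contraction is a matrix of operator norm at most one. The singular values of $E$ are $\sv_1(E)\ge\sv_2(E)\ge\cdots$, and $\nu_t(E)$ is the number of them that exceed $t$. Weyl's inequalities give
\begin{equation}\label{eq:weyl}
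\nu_{t+t'}(E+E')\le\nu_t(E)+\nu_{t'}(E').
\end{equation}
The Pauli $\ell_1$-norm of $E=\sum_{\mathbf s}\alpha_{\mathbf s}\sigma^{\mathbf s}$ is $\|E\|_{1,P}=\sum_{\mathbf s}|\alpha_{\mathbf s}|$. We regard $\CC^{m\times s}$ as a real Euclidean space with $\langle X,Y\rangle=\operatorname{Re}\Tr X^\dagger Y$. The letter $\Xi$ denotes a standard Gaussian vector of this space, so $\EE\|\Xi\|_F^2=2ms$.

\subsection{Learnability formulation}

A learner alternates queries to $U$ or $U^\dagger$ with arbitrary known quantum operations. It learns a class to error $\epsilon$ if, for every $U$ in the class, its output is within distance $\epsilon$ of $U$ with probability at least $2/3$. Our learners need no controlled queries, and they output a member of the class up to global phase. Our lower bounds allow controlled queries and arbitrary channels as outputs.

\subsection{Restricted diamond distance}

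\begin{definition}[cf.\ \cite{HH}]
For an integer $1\le k\le N$, let $\mathcal A_k$ be the set of states $\rho\preceq I/k$. For channels $\mathcal U,\mathcal V$, put
\[
d_k(\mathcal U,\mathcal V)=\sup_R\ \sup_{\rho_{RA}:\,\rho_A\in\mathcal A_k}\big\|(\mathrm{id}_R\otimes(\mathcal U-\mathcal V))(\rho_{RA})\big\|_1 .
\]
\end{definition}

We identify a unitary with its channel. The matching norm on matrices is given by
\[
\|E\|_{(k)}^2=\max_{\rho\in\mathcal A_k}\Tr\rho E^\dagger E=\frac1k\sum_{i\le k}\sv_i(E)^2 .
\]

\begin{lemma}\label{lm:dist}
For unitaries $U$ and $V$,
\[
d_k(U,V)=\max_{\rho\in\mathcal A_k}2\sqrt{1-|\Tr\rho U^\dagger V|^2}\le2\|U-V\|_{(k)} .
\]
In particular, if $\Tr\rho U^\dagger V=1-y$ for some $\rho\in\mathcal A_k$ and $y\in[0,1]$, then $d_k(U,V)\ge2\sqrt y$.
\end{lemma}
\begin{proof}
Purifying the input cannot decrease the distance. For unit vectors we have $\|\psi\psi^\dagger-\phi\phi^\dagger\|_1=2\sqrt{1-|\psi^\dagger\phi|^2}\le2\|\psi-\phi\|$.
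\end{proof}

\subsection{Block encoding}

A block encoding of a contraction $M$ is a unitary that has $M$ as a known block. A query to $M$ is a controlled use of this unitary or of its inverse. Known contractions cost no queries. Block encodings are closed under adjoints, products and convex combinations.

\begin{fact}[{\cite[Theorems 56 and 58, Lemma 29]{GSLW}}]\label{fact}
Let $A$ be a block-encoded Hermitian matrix and let $0<\eta<1/2$.
\begin{enumerate}
\item[(a)] If $q$ is a real polynomial of degree $d$ with $|q|\le1/2$ on $[-1,1]$, then $q(A)$ has a block encoding that makes $O(d)$ queries.
\item[(b)] The unitary $e^{itA}$ can be applied to error $\eta$ with $O(|t|+\log(1/\eta))$ queries.
\item[(c)] For $t,\Delta\in(0,1]$ there is an even polynomial $\chi=\chi_{t,\Delta,\eta}$ of degree $O(\log(1/\eta)/\Delta)$ with the following properties on $[-50,50]$. It takes values in $[0,1]$, it is at most $\eta$ for $|x|\le t$, and it is at least $1-\eta$ for $|x|\ge t+\Delta$.
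\end{enumerate}
\end{fact}

For (c), take one minus the square of the rescaled rectangle polynomial of \cite{GSLW}.

\subsection{Parameters}

Fix $\epsilon\in(0,1)$, $H\ge1$ and a sufficiently large absolute constant $C_0$. Set
\[
\Lambda=C_0\log(2N/\epsilon),\qquad\tau=\Lambda^{-13},\qquad\gamma=\Lambda^{-14}.
\]
The notation $\tO$ hides polynomials in $\log(2NH/\epsilon)$.

\begin{definition}
An \emph{instance} of dimension $m\le2N$ consists of an unknown block-encoded Hermitian contraction $A$ on $\CC^m$ and a known list $\mathcal F$ of at most $e^H$ Hermitian contractions. Some unknown $A_*\in\mathcal F$ satisfies $\|A-A_*\|\le\gamma$.
\end{definition}

\section{Finding and Estimating Large Singular Directions}\label{sec:find}

\subsection{Matrix products with Gaussian noise}

Our learner obtains all of its information through the following primitive, which we call a \emph{probe}.

\begin{lemma}\label{lm:probe}
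Let $X\in\CC^{m\times s}$ and $\beta\ge1$ be known, and suppose that $\|MX\|_F\le\beta$. Let $M'$ be block encoded, with $\|M-M'\|\le\eta<1/2$ and $\eta\|X\|_F\le1$. Then $MX+\Xi$ can be sampled to total variation error $O(\eta(1+\|X\|_F))$ with
\[
O\Big(\|X\|_F\sqrt{\beta^2+\log(1/\eta)}+\log(1/\eta)\Big)
\]
queries to $M'$.
\end{lemma}
\begin{proof}
View $v=M'X/\sqrt2$ as a vector in $\CC^d$, where $d=ms$. Then $\|v\|\le2\beta$. In the Fock space $\bigoplus_{j\ge0}\mathrm{Sym}^j(\CC^d)$, consider the coherent state
\[
|v\rangle=e^{-\|v\|^2/2}\bigoplus_j v^{\otimes j}/\sqrt{j!}\,.
\]
The heterodyne measurement $\pi^{-d}|z\rangle\langle z|\,dz$ has outcome density $\pi^{-d}e^{-\|z-v\|^2}$ on this state. Thus $\sqrt2z$ is distributed as $M'X+\Xi$, which is within total variation distance $\eta\|X\|_F$ of $MX+\Xi$. It remains to prepare $|v\rangle$ to error $O(\eta)$.

Let $a^\dagger$ be the creation operator of $v$. It maps $\psi\in\mathrm{Sym}^j$ to $\sqrt{j+1}\,P_{\rm sym}(v\otimes\psi)$. Let $a_\ell^\dagger$ be its compression to $j\le\ell$. Then $\sqrt2\,a_\ell^\dagger/(\|X\|_F\sqrt\ell)$ is a product of three maps. The first appends the known unit vector $X/\|X\|_F$, and the second applies $M'\otimes I$ to that vector. The third acts on $\CC^d\otimes\mathrm{Sym}^j$ as $\sqrt{(j+1)/\ell}\,P_{\rm sym}$ for $j<\ell$, and as zero for $j=\ell$. The first and third are known contractions. By Fact \ref{fact}(b), we can therefore apply $\exp(a_\ell^\dagger-a_\ell)$ to error $\eta$ with $O(\|X\|_F\sqrt\ell+\log(1/\eta))$ queries.

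To bound the truncation error, write $|tv\rangle=e^{t(a^\dagger-a)}|0\rangle=\bigoplus_j\psi_j(t)$ for $0\le t\le1$. The particle number is Poisson distributed, so $\sum_{j\ge\ell}\|\psi_j(t)\|^2\le e^{\|v\|^2}2^{-\ell}$. The part with at most $\ell$ particles satisfies
\[
\psi_{\le\ell}'=(a_\ell^\dagger-a_\ell)\psi_{\le\ell}-t\|v\|^2\psi_\ell .
\]
By Duhamel's formula,
\[
\big\|\exp(a_\ell^\dagger-a_\ell)|0\rangle-|v\rangle\big\|\le(1+\|v\|^2)\,e^{\|v\|^2/2}\,2^{-\ell/2}.
\]
This is at most $\eta$ for some $\ell=O(\beta^2+\log(1/\eta))$.
\end{proof}

The full learner makes $\Lambda^{O(1)}$ probes, each with $\|X\|_F\le\mathrm{poly}(NH/\epsilon)$. From now on $\eta$ is a sufficiently small inverse polynomial in $NH/\epsilon$. We may then treat as exact every probe whose promise $\|MX\|_F\le\beta$ holds, at a total cost of $1/100$ in success probability. A run is aborted whenever a known quantity, such as the number of queries, would exceed its stated bound.

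\subsection{Reducing the number of large singular values}

The matrices $A$ and $A_*$ may be as far apart as $\gamma\sqrt m$ in Frobenius norm. Probing the residual directly would therefore be expensive, and we first discard its small eigenvalues.

\begin{algo}[Thresholded least squares]\label{alg:ls}
\emph{Input:} an instance and a real number $r\ge1/2$.

Put $B_0=0$, $\Delta=6\gamma$, $t_j=4\Delta j$, $\phi_j=2^{-j}\sqrt m$ and $u=\sqrt{2H+10\ln\Lambda}$. For $j=0,1,\dots$:
\begin{enumerate}
\item If $\phi_j\le\gamma\sqrt r$, return $B_j$.
\item Let $f(x)=\int_0^x\chi_{t_j+2\Delta,\Delta,\eta}(y)\,\mathbf 1[|y|>t_j+2\Delta]\,dy$ and $\lambda=8u/\phi_j$.
\item Use a probe to obtain $Y=\lambda f(A-B_j)+\Xi$.
\item Choose $\hat A\in\mathcal F$ to minimize $\|Y-\lambda f(\hat A-B_j)\|_F$. Set $B_{j+1}=B_j+f(\hat A-B_j)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lm:ls}
Algorithm \ref{alg:ls} makes $\tO(H\sqrt{1+m/r})$ queries. With probability at least $1-\Lambda^{-4}$, it returns a Hermitian $B$ with $\|B\|\le2$ and $\nu_\tau(A-B)\le r$.
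\end{lemma}
\begin{proof}
The number of rounds is at most $1+\log_2(\sqrt{2m}/\gamma)\le\Lambda/25$. Hence $t_j+\gamma\le\tau$ throughout. We show by induction that $\|B_j\|\le2$ and
\begin{equation}\label{eq:inv}
A-B_j=D'+D\quad\text{with}\quad\|D'\|\le t_j,\quad\|D\|_F\le\phi_j .
\end{equation}
This holds for $j=0$. At termination it gives $\nu_\tau(A-B_j)\le\nu_\gamma(D)\le r$.

Fix a round. On $[-3,3]$, the function $f$ is $1$-Lipschitz, vanishes for $|x|\le t_j+2\Delta$, and satisfies $|x-f(x)|\le t_{j+1}$. Write
\[
E=A-B_j,\qquad E_*=A_*-B_j,\qquad F=f(E),\qquad F_*=f(E_*),\qquad\hat F=f(\hat A-B_j).
\]
Since $\sv_i(E)\le t_j+\sv_i(D)$, we have $\|F\|_F\le\phi_j$. By \eqref{eq:weyl}, both $F$ and $F_*$ have rank at most $\nu_\Delta(D)\le\phi_j^2/\Delta^2$.

Let $(\mu_i,e_i)$ and $(\mu'_l,e'_l)$ be orthonormal eigensystems of $E$ and $E_*$. Then
\[
|e_i^\dagger(F-F_*)e'_l|=|f(\mu_i)-f(\mu'_l)|\,|e_i^\dagger e'_l|\le|e_i^\dagger(E-E_*)e'_l| .
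\]
The left side vanishes unless $f(\mu_i)\ne0$ or $f(\mu_l')\ne0$. Every row and column of the matrix on the right has Euclidean norm at most $\gamma$. Therefore
\[
\|F-F_*\|_F^2\le\gamma^2(\rank F+\rank F_*)\le\phi_j^2/18 .
\]

By a union bound, except with probability $e^{H-u^2/2}=\Lambda^{-5}$, every candidate $F'=f(A'-B_j)$ with $A'\in\mathcal F$ satisfies $\langle\Xi,F'-F_*\rangle\le u\|F'-F_*\|_F$. Put $x=\|F-\hat F\|_F$ and $x_*=\|F-F_*\|_F$. The choice of $\hat A$ gives
\[
x^2-x_*^2\le\frac2\lambda\langle\Xi,\hat F-F_*\rangle\le\frac{\phi_j}4(x+x_*).
\]
Thus $x\le x_*+\phi_j/4\le\phi_j/2$. The identity $A-B_{j+1}=(E-F)+(F-\hat F)$ now proves \eqref{eq:inv} for $j+1$. Also $\|B_{j+1}-\hat A\|\le t_{j+1}\le1$, so $\|B_{j+1}\|\le2$.

Finally, $f$ is within $\eta$ of the polynomial $\int_0^x\chi$, which has degree $\tO(1)$. By Fact \ref{fact}(a), an $\eta$-approximation of $F/100$ can be block encoded with $\tO(1)$ queries. The probe has $X=100\lambda I$ and $\beta=8u$. It costs $\tO(u^2\sqrt m/\phi_j)$ queries, and $\phi_j>\gamma\sqrt r$.
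\end{proof}

\subsection{A subspace from the derivative of a projection}

Let $\mathcal K\subset\CC^{m\times s}$ be nonempty, compact and convex, and let $\Gamma(Z)$ be the point of $\mathcal K$ nearest to $Z$. The map $\Gamma$ is $1$-Lipschitz and is the gradient of a convex function. So for almost every $Z$, its derivative $\Gamma'(Z)$ is a symmetric real-linear operator with $0\preceq\Gamma'(Z)\preceq I$.

For a Hermitian $m\times m$ matrix $O$, let $\mathsf m_O$ be the real-linear map $Y\mapsto OY$. Define the Hermitian $m\times m$ matrix $Q=Q_{\mathcal K}(Z)$ by
\[
\Tr(QO)=\frac1{2s}\operatorname{tr}_{\mathbb R}\big(\Gamma'(Z)\,\mathsf m_O\big)\qquad\text{for all Hermitian }O .
\]
If $O\succeq0$, then $\mathsf m_O\succeq0$ and $\operatorname{tr}_{\mathbb R}\mathsf m_O=2s\Tr O$. It follows that $0\preceq Q\preceq I$.

The next lemma shows that $Q$ captures most of the covariance of a Gaussian signal lying near $\mathcal K$. This holds even when $s=1$ and the covariance has large rank. We write $\|\xi\|_{L^2}=(\EE\|\xi\|_F^2)^{1/2}$ for a random matrix or number $\xi$.

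\begin{lemma}\label{lm:stein}
Let $C\succeq0$, $X=C^{1/2}\Xi'$ and $Z=X+\Xi$, with $\Xi$ and $\Xi'$ independent. Let $\omega=\EE\max_{Y\in\mathcal K}\langle\Xi,Y\rangle$. Then $Q=Q_{\mathcal K}(Z)$ satisfies
\[
2s\,\EE\Tr Q\le\omega,\qquad
2s\,\EE\Tr(I-Q)C\le\|X\|_{L^2}\big(\|\dist(X,\mathcal K)\|_{L^2}+\sqrt\omega\big).
\]
\end{lemma}
\begin{proof}
Gaussian integration by parts, which is valid for Lipschitz maps \cite{Stein}, gives
\[
\EE\langle\Xi,\Gamma(Z)\rangle=2s\,\EE\Tr Q,\qquad\EE\langle X,\Gamma(Z)\rangle=2s\,\EE\Tr QC .
\]
The first identity proves the first claim. Since $\EE\|X\|_F^2=2s\Tr C$, the second gives
\[
2s\,\EE\Tr(I-Q)C=\EE\langle X,X-\Gamma(Z)\rangle\le\|X\|_{L^2}\|X-\Gamma(Z)\|_{L^2}.
\]
A projection onto a convex set satisfies $\|\Gamma(Z)-\Gamma(X)\|_F^2\le\langle Z-X,\Gamma(Z)-\Gamma(X)\rangle$. Here $Z-X=\Xi$ is independent of $X$, so the right side has mean at most $\omega$. The triangle inequality through $\Gamma(X)$ completes the proof.
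\end{proof}

\subsection{Locating the remaining directions}

Suppose that we are given an instance, a Hermitian $B$ with $\|B\|\le2$, and an integer $1\le r\le\min\{m,H\}$ such that $E=A-B$ satisfies $\nu_\tau(E)\le r$. Set
\[
K=\Lambda^3,\qquad\zeta=\Lambda^{-11},\qquad w=r\zeta^{-6},\qquad s=\lceil H/r\rceil,\qquad a=2K\sqrt{sw}.
\]
With $t=1/(4\Lambda)$, let $G=\chi_{t,t,\eta}(E)\,\mathbf 1[|E|>t]$. For $A'\in\mathcal F$, let $\Pi_{A'}$ project onto $r$ eigenvectors of $A'-B$ whose eigenvalues are largest in modulus. These projectors are known.

\begin{algo}[Power method with deflation]\label{alg:sub}
Put $P_1=I$ and $p_*=\lceil\log_2w\rceil$. For $p=1,\dots,p_*-1$, with $P=P_p$ and $S=KPGP$:
\begin{enumerate}
\item Draw $Z_0=\Xi_0$. Use probes to obtain $Z_{i+1}=SZ_i+\Xi_{i+1}\in\CC^{m\times s}$ for $i=0,\dots,p$.
\item Let $\mathcal V_{A'}$ be the space of $m\times s$ matrices with columns in $\ran(P\Pi_{A'})$. Let
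\[
\mathcal K=\operatorname{conv}\bigcup_{A'\in\mathcal F}\{Y\in\mathcal V_{A'}:\|Y\|_F\le a/\zeta\},\qquad Q=Q_{\mathcal K}(Z_{p+1}).
\]
\item Let $P_{p+1}$ project onto $\ran P\cap\ran\mathbf 1[Q<1/2]$.
\end{enumerate}
Return $R=I-P_{p_*}$.
\end{algo}

\begin{lemma}\label{lm:sub}
Algorithm \ref{alg:sub} makes $\tO(H\sqrt{m/r})$ queries. With probability at least $1-\Lambda^{-3}$,
\[
\rank R\le\Lambda^{67}r\qquad\text{and}\qquad\|E(I-R)\|\le1/\Lambda .
\]
\end{lemma}
\begin{proof}
\emph{Properties of $G$.} We have $0\preceq G\preceq I$ and $\rank G\le r$. Since $\|E\|\le3$,
\begin{equation}\label{eq:EG}
E^2\preceq\frac{I}{4\Lambda^2}+18G .
\end{equation}
Write $\Pi_*=\Pi_{A_*}$. By \eqref{eq:weyl}, $\nu_{\tau+\gamma}(A_*-B)\le r$, so $\|(I-\Pi_*)E\|\le\tau+2\gamma\le3\tau$. Every $v\in\ran G$ equals $Ev'$ for some $v'$ with $\|v'\|\le4\Lambda\|v\|$. Hence
\begin{equation}\label{eq:contain}
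\|(I-\Pi_*)v\|\le12\tau\Lambda\|v\|\le\zeta\|v\|\qquad(v\in\ran G).
\end{equation}

\emph{The invariant.} Let $\varphi_p(x)=\sum_{i=1}^px^{2i}$. We maintain
\begin{equation}\label{eq:inv2}
\Tr\varphi_p(KP_pGP_p)\le w,\qquad\rank(I-P_p)\le(p-1)w .
\end{equation}
This holds for $p=1$ because $K^2r\le w$. We have $p_*\le\Lambda$ and $w=\Lambda^{66}r$, so at $p=p_*$ it gives the rank bound. It also gives $\|KP_{p_*}GP_{p_*}\|\le w^{1/(2p_*)}\le2$. Then \eqref{eq:EG} yields $\|EP_{p_*}\|^2\le1/(4\Lambda^2)+36/K\le\Lambda^{-2}$.

\emph{One round.} Condition on the earlier rounds and assume \eqref{eq:inv2}. By induction, $Z_i$ is distributed as $(I+\varphi_i(S))^{1/2}\Xi$. So $X=SZ_p$ is distributed as $C^{1/2}\Xi'$ with $C=\varphi_{p+1}(S)$, and Lemma \ref{lm:stein} applies to $Z_{p+1}=X+\Xi_{p+1}$. We bound the three quantities in that lemma.

First, $\varphi_{p+1}\le(1+K^2)\varphi_p$ on $[0,K]$. Therefore $\EE\|X\|_F^2=2s\Tr C\le a^2$.

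Second, each $\mathcal V_{A'}$ has real dimension at most $2rs$. The length of the projection of $\Xi$ onto it is a $1$-Lipschitz function of $\Xi$ with mean at most $\sqrt{2rs}$. By Gaussian concentration, the maximum of these lengths over $\mathcal F$ has mean at most
\[
\sqrt{2rs}+\sqrt{2H}\le3\sqrt{rs}\le\zeta^3a .
\]
Thus $\omega\le\zeta^2a^2$.

Third,
\[
\dist(X,\mathcal K)\le\dist(X,\mathcal V_{A_*})+(\|X\|_F-a/\zeta)_+ .
\]
By \eqref{eq:contain}, the first term is at most $K\zeta\|GPZ_p\|_F$. Moreover,
\[
\EE\|GPZ_p\|_F^2=2s\Tr\big[PG^2P(I+\varphi_p(S))\big]\le2s(r+w)\le4sw .
\]
The second term is at most $\zeta\|X\|_F^2/(4a)$, and $\EE\|X\|_F^4\le3a^4$ because $X$ is Gaussian. Each term therefore has $L^2$ norm at most $\zeta a$.

Lemma \ref{lm:stein} now gives
\[
\EE\Tr Q\le2\zeta^2K^2w\le\Lambda^{-5}w,\qquad\EE\Tr(I-Q)C\le6\zeta K^2w=6\Lambda^{-5}w .
\]
By Markov's inequality, both traces are at most $w/2$ except with probability $14\Lambda^{-5}$. Assume that they are, and write $P'=P_{p+1}$. At most $2\Tr Q\le w$ eigenvalues of $Q$ reach $1/2$, which proves the rank bound in \eqref{eq:inv2} for $p+1$.

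We also have $P'\preceq2(I-Q)$ and $KP'GP'=P'SP'$. The function $\varphi_{p+1}$ is convex and vanishes at $0$. Jensen's inequality, applied in an eigenbasis of $P'SP'$ on $\ran P'$, gives
\[
\Tr\varphi_{p+1}(P'SP')\le\Tr P'\varphi_{p+1}(S)\le2\Tr(I-Q)C\le w .
\]
This restores the invariant.

\emph{Cost.} By Fact \ref{fact}(a), an $\eta$-approximation of $PGP/2$ can be block encoded with $\tO(1)$ queries. We probe it on the input $2KZ_i$ with $\beta=\Lambda^3a$. There are at most $\Lambda^2$ probes. Under \eqref{eq:inv2}, each satisfies $\EE\|SZ_i\|_F^2\le a^2$ and $\EE\|Z_i\|_F^2\le2sm+a^2$. Except with total probability $2\Lambda^{-4}$, none of these squared norms exceeds $\Lambda^6$ times its bound. Then all the promises hold, and each probe costs $\tO(\sqrt{sm}\sqrt{sr})$ queries. This is $\tO(H\sqrt{m/r})$ because $s\le2H/r$. The total failure probability is at most $16\Lambda^{-4}\le\Lambda^{-3}$.
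\end{proof}

\section{Learning Unitaries from an Arbitrary Class}\label{sec:learn}

\subsection{Constant accuracy}

Alternating the two algorithms halves the dimension of the part of $A$ that is still unknown.

\begin{proposition}\label{prop:const}
Given an instance and a real number $r\ge0$, one can find a Hermitian $B$ with $\|B\|\le2$ and $\nu_{1/16}(A-B)\le r$ using $\tO\big(H\sqrt{1+m/(r+H)}\big)$ queries. The failure probability is at most $\Lambda^{-2}$.
\end{proposition}
\begin{proof}
If $r\ge H$, use Lemma \ref{lm:ls}. Otherwise it suffices to achieve $\|A-B\|\le1/16$ with $\tO(\sqrt{mH}+H)$ queries.

Start with $R_0=I$. Given a known projector $R_i$ of rank $m_i>0$, the compression $A_i=R_iAR_i$ and the list $R_i\mathcal FR_i$ form an instance on $\ran R_i$. Put
\[
r_i=\big\lfloor\min\{H,\ m_i/(2\Lambda^{67})\}\big\rfloor .
\]
Lemma \ref{lm:ls}, with parameter $\max\{r_i,1/2\}$, gives $B_i$ such that $E_i=A_i-B_i$ satisfies $\nu_\tau(E_i)\le r_i$. If $r_i=0$, set $R_{i+1}=0$. Otherwise let $R_{i+1}\preceq R_i$ be the projector from Lemma \ref{lm:sub}. In both cases,
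\[
m_{i+1}\le m_i/2,\qquad\|E_i(R_i-R_{i+1})\|\le1/\Lambda .
\]
Since $E_i$ is Hermitian, $\|E_i-R_{i+1}E_iR_{i+1}\|\le2/\Lambda$.

The process reaches the zero projector after at most $1+\log_2m\le\Lambda/32$ stages. Output $B=\sum_i(B_i-R_{i+1}B_iR_{i+1})$. Because $A=\sum_i(A_i-R_{i+1}A_iR_{i+1})$, we obtain
\[
\|A-B\|\le\sum_i\|E_i-R_{i+1}E_iR_{i+1}\|\le1/16 .
\]
Finally, $m_i/\max\{r_i,1/2\}\le2m/H+4\Lambda^{67}$. So each stage costs $\tO(\sqrt{mH}+H)$ queries, and it fails with probability at most $2\Lambda^{-3}$.
\end{proof}

\subsection{Arbitrary accuracy}

\begin{theorem}\label{th:general}
Let $M$ be a block-encoded $N\times N$ contraction. Let $\mathcal N$ be a known set of at most $e^H$ contractions, one of which is within $\epsilon\Lambda^{-16}$ of $M$ in operator norm. For every $1\le k\le N$ there is an algorithm that makes
\[
\tO\Big(\frac H\epsilon\sqrt{1+\frac N{k+H}}\Big)
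\]
queries and, with probability at least $2/3$, outputs $\hat M\in\mathcal N$ with $\|M-\hat M\|_{(k)}\le\epsilon/2$.
\end{theorem}
\begin{proof}
Let $A=\left(\begin{smallmatrix}0&M\\M^\dagger&0\end{smallmatrix}\right)$, and let $\mathcal F$ consist of the same dilations of the members of $\mathcal N$. Put
\[
J=\lceil\log_2(200/\epsilon)\rceil,\qquad\Delta_j=2^{-j},\qquad r_j=k4^{j-J}/J .
\]
We construct $B_0=0,B_1,\dots,B_J$ with $\|B_{j+1}-B_j\|\le12\Delta_j$. The residuals $E_j=A-B_j$ then have norm at most $25$.

\emph{Round $j$.} Let $c_j(x)=\int_0^x(1-\chi_{\Delta_j,\Delta_j,\Delta_j/50}(y))\,dy$. This polynomial has degree $d=O(\Lambda/\Delta_j)$ and satisfies
\[
|c_j(x)|\le3\Delta_j\quad(|x|\le50),\qquad|x-c_j(x)|\le\Delta_j/8\quad(|x|\le\Delta_j).
\]
Let $q(y)=c_j(50y)/(6\Delta_j)$. By Fact \ref{fact}(a), $A^{(j)}=q(E_j/50)$ can be block encoded with $O(d)$ queries.

We claim that $A^{(j)}$ and the list $\{q((A'-B_j)/50):A'\in\mathcal F\}$ form an instance. Let $Y,Y'$ be Hermitian with $\|Y\|\le1/2$ and $\|Y'\|\le1$, and let $v$ be a unit vector. The polynomial $t\mapsto v^\dagger q(Y+tY')v$ is bounded by $1/2$ for $|t|\le1/2$. By Bernstein's inequality, its derivative at $0$ has modulus at most $d$. So $q$ is $d$-Lipschitz in operator norm on the Hermitian matrices of norm at most $1/2$. Since $\Delta_j\ge\epsilon/200$, some member of the list is within $d\epsilon\Lambda^{-16}=O(\Lambda^{-15})\le\gamma$ of $A^{(j)}$. This proves the claim.

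Apply Proposition \ref{prop:const} to this instance with parameter $r_j$, obtaining $B^{(j)}$. Set $B_{j+1}=B_j+6\Delta_jB^{(j)}$. Then
\[
E_{j+1}=\big(E_j-c_j(E_j)\big)+6\Delta_j\big(A^{(j)}-B^{(j)}\big).
\]
Using \eqref{eq:weyl} with thresholds $\Delta_j/8$ and $3\Delta_j/8$, we get $\nu_{\Delta_{j+1}}(E_{j+1})\le\nu_{\Delta_j}(E_j)+r_j$.

\emph{Error.} Since $\nu_1(E_0)=0$, it follows that $\nu_{\Delta_j}(E_j)\le r_j/3$ for all $j\le J$. As $\|B_J-B_j\|\le24\Delta_j$, also $\nu_{25\Delta_j}(E_J)\le r_j/3$. Grouping the singular values dyadically,
\[
k\|E_J\|_{(k)}^2\le k(25\Delta_J)^2+\sum_{j=1}^J(50\Delta_j)^2\,\frac{r_j}3\le39^2\,k4^{-J}.
\]
The upper right block $\tilde M$ of $B_J$ therefore satisfies $\|M-\tilde M\|_{(k)}\le\epsilon/5$. Output the member of $\mathcal N$ nearest to $\tilde M$ in $\|\cdot\|_{(k)}$. Its distance from $M$ is at most $2\epsilon/5+\epsilon\Lambda^{-16}\le\epsilon/2$.

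\emph{Cost.} Round $j$ makes $\tO\big(2^jH\sqrt{1+N/(r_j+H)}\big)$ queries. This is within the stated bound because $r_j+H\ge4^{j-J}(k+H)/J$. The failure probability is at most $J\Lambda^{-2}+1/100<1/3$.
\end{proof}

For a class $\mathcal C$ of unitaries, let $\bar{\mathcal C}=\{e^{i\phi}U:U\in\mathcal C,\ \phi\in\mathbb R\}$. The \emph{metric entropy} of $\mathcal C$ at scale $\delta$ is the logarithm of the least size of a $\delta$-net of $\bar{\mathcal C}$ in operator norm. Nets are always subsets of the set that they cover.

\begin{corollary}\label{cor:class}
A class of metric entropy at most $H$ at scale $\epsilon\Lambda^{-16}$ can be learned to error $\epsilon$ in $d_k$ with $\tO\big(\frac H\epsilon\sqrt{1+N/(k+H)}\big)$ uncontrolled queries to $U$ and $U^\dagger$.
\end{corollary}
\begin{proof}
We remove the control by Kitaev's eigenvector construction \cite{Kitaev}. Keep a maximally mixed register throughout the run, and regard it as a random eigenvector of $U$, with eigenvalue $\mu$. Swap it with the target when the control qubit is $1$, apply $U$ to the extra register, and swap back. Up to a global phase this is controlled-$\bar\mu U$, and the eigenvector is unchanged. Using $U^\dagger$ gives the inverse. Now apply Theorem \ref{th:general} to $\bar\mu U\in\bar{\mathcal C}$, and then Lemma \ref{lm:dist}.
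\end{proof}

\section{Learning Unitaries with Bounded \texorpdfstring{$\ell_1$}{l1}-Norm}\label{sec:l1}

It remains to bound the metric entropy of $\mathcal C_L$. We use Maurey's empirical method \cite{Pisier}.

\begin{lemma}\label{lm:maurey}
Let $\mathcal D$ be a finite set of $n$-qubit unitaries, and let $0<\delta\le1\le L$. Every subset of $\{\sum_{V\in\mathcal D}\alpha_VV:\sum_V|\alpha_V|\le L\}$ has a $\delta$-net in operator norm of size $\exp\big(O(nL^2\delta^{-2}\log(2|\mathcal D|))\big)$.
\end{lemma}
\begin{proof}
Each element is the mean of a random matrix with values in $\{0\}\cup\{\pm2LV,\pm2iLV:V\in\mathcal D\}$. By the matrix Hoeffding inequality \cite{Tropp}, the average of $\ell=O(nL^2/\delta^2)$ independent samples is within $\delta/2$ of the mean with positive probability. There are at most $(4|\mathcal D|+1)^\ell$ possible averages. Around each of them take the ball of radius $\delta/2$, and keep one element of the subset from every ball that contains one.
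\end{proof}

\begin{theorem}\label{th:upper}
Let $L\ge1$ and $h=\min\{L/\epsilon,N\}^2$. The class $\mathcal C_L$ can be learned to error $\epsilon$ in $d_k$ with $\frac h\epsilon\sqrt{1+N/(k+h)}\cdot\mathrm{polylog}(N/\epsilon)$ queries to $U$ and $U^\dagger$.
\end{theorem}
\begin{proof}
The class is closed under global phases. Its metric entropy at scale $\delta$ is $O(n^2L^2/\delta^2)$ by Lemma \ref{lm:maurey}, and $O(N^2\log(2/\delta))$ by the usual volume bound. At $\delta=\epsilon\Lambda^{-16}$, it is therefore at most $h\Lambda^{O(1)}$. Apply Corollary \ref{cor:class}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In Sections \ref{sec:lb1} and \ref{sec:lb2} we assume $\epsilon\le1/200$ and put $\theta=100\epsilon$. The hard instances are the unitaries
\[
U_\Pi=e^{i\theta\Pi}=I+(e^{i\theta}-1)\Pi,
\]
where $\Pi$ is a projector. A general query applies $I$, $U_\Pi$ or $U_\Pi^\dagger$ according to a control register. It has the form $I+\Sigma\otimes\Pi$, where $\Sigma$ is a fixed diagonal matrix with $\|\Sigma\|\le\theta$. We purify the learner and write $T$ for its number of queries. An operator on fewer than $n$ qubits is tensored with the identity.

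\subsection{Lower bound for maximally mixed inputs}\label{sec:lb1}

Bounds of this form appear in \cite{HKOT,Zhao}. We give a short proof for the family that we need.

\begin{lemma}\label{lm:lb1}
Let $2\le D\le N$ be a power of two. For every $k$, learning the unitaries $U_\Pi$ with $\Pi$ acting on the first $\log_2D$ qubits, to error $\epsilon$ in $d_k$, takes $\Omega(D^2/\epsilon)$ queries.
\end{lemma}
\begin{proof}
For $W\in\mathrm U(D/2)$, let $\Pi_W=\frac12\left(\begin{smallmatrix}I&W\\W^\dagger&I\end{smallmatrix}\right)$. Call $W$ and $W'$ \emph{separated} if $\operatorname{Re}\Tr W^\dagger W'\le D/4$. In that case $\Tr\Pi_W\Pi_{W'}\le3D/8$. Also
\[
\frac1D\Tr U_{\Pi_W}^\dagger U_{\Pi_{W'}}=1-|e^{i\theta}-1|^2\Big(\frac12-\frac1D\Tr\Pi_W\Pi_{W'}\Big).
\]
By Lemma \ref{lm:dist} with $\rho=I/N$, separated pairs are at distance at least $\theta/2>2\epsilon$. So the learner can identify any member of a pairwise separated set. A hybrid argument for $W=\pm I$ gives $T=\Omega(1/\theta)$, which settles the case of bounded $D$.

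For large $D$, concentration of Haar measure \cite[Theorem 5.17]{Meckes} gives $\Pr[\operatorname{Re}\Tr W>D/4]\le e^{-cD^2}$ for an absolute constant $c>0$. A maximal pairwise separated set $\mathcal W$ therefore has at least $e^{cD^2}$ elements.

Expand the final state $\Psi_W$ according to the number of factors $\Sigma\otimes\Pi_W$, and let $\ell=\lceil2e\theta T\rceil+4$. The terms with more than $\ell$ factors have total norm at most $\sum_{j>\ell}\binom Tj\theta^j\le2^{-\ell}\le1/16$. The other terms form a polynomial of degree at most $\ell$ in the $D^2$ entries of $\Pi_W$. Their sum lies in a fixed subspace of dimension at most $\binom{D^2+\ell}\ell$. Let $P$ project onto it.

If $\{O_W\}$ is the identifying measurement, then
\[
\Tr O_WP\ge\|O_W^{1/2}P\Psi_W\|^2\ge\big(\sqrt{2/3}-1/16\big)^2\ge1/2 .
\]
Summing over $\mathcal W$ gives $\binom{D^2+\ell}\ell\ge e^{cD^2}/2$. Hence $\ell=\Omega(D^2)$ and $T=\Omega(D^2/\theta)$.
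\end{proof}

\subsection{The cost of purer inputs}\label{sec:lb2}

Let $b\ge1$ and $\kappa\ge2$ be powers of two with $b\kappa\le N$. For $x\in[\kappa]^b$, let $\Pi_x=\sum_{j\in[b]}|j,x_j\rangle\langle j,x_j|$, acting on $\log_2(b\kappa)$ qubits. Learning $U_{\Pi_x}$ amounts to $b$ independent searches. We use the adversary method \cite{Ambainis}.

\begin{lemma}\label{lm:lb2}
If $\kappa\le N/k$, then learning the unitaries $U_{\Pi_x}$ to error $\epsilon$ in $d_k$ takes $\Omega(b\sqrt\kappa/\epsilon)$ queries.
\end{lemma}
\begin{proof}
Suppose that $x$ and $y$ differ in a fraction $f$ of their coordinates. The $n$-qubit state $\rho=\kappa(\Pi_x+\Pi_y)/(2N)$ lies in $\mathcal A_k$, and $\Tr\rho U_{\Pi_x}^\dagger U_{\Pi_y}=1-f(1-\cos\theta)$. By Lemma \ref{lm:dist}, the two unitaries are at distance at least $\theta\sqrt f$. Decode the learner's output to the nearest $U_{\Pi_y}$. When the learner succeeds, $f\le1/2500$. So for uniformly random $x$ and $j$, we have $\Pr[y_j=x_j]\ge0.66$.

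Let $x^j$ be $x$ with coordinate $j$ resampled. A run on $x^j$ is independent of $x_j$, and so it gives $y_j=x_j$ with probability $1/\kappa\le1/2$. Let $\Psi_x$ be the current state of the learner, and put
\[
\Phi=\sum_j\EE\|\Psi_x-\Psi_{x^j}\|^2 .
\]
Initially $\Phi=0$, and at the end $\Phi\ge0.16^2\,b$.

Write $\Psi[j,i]$ for the norm of the component of $\Psi$ with query label $(j,i)$. One query changes $\Psi_x^\dagger\Psi_{x^j}$ by at most
\[
\theta\sum_{i\in\{x_j,\,x^j_j\}}\Psi_x[j,i]\,\Psi_{x^j}[j,i].
\]
The pair $(x,x^j)$ is exchangeable. By the Cauchy--Schwarz inequality, one query therefore increases $\Phi$ by at most
\[
4\theta\Big(\sum_j\EE\,\Psi_x[j,x_j]^2\Big)^{1/2}\Big(\sum_j\EE\,\Psi_{x^j}[j,x_j]^2\Big)^{1/2}\le\frac{4\theta}{\sqrt\kappa}.
\]
In the last step we used that $x^j$ is uniform and independent of $x_j$. Hence $T=\Omega(b\sqrt\kappa/\theta)$.
\end{proof}

\begin{theorem}\label{th:lower}
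Let $L\ge2$, $\epsilon\le1/200$ and $h=\min\{L/\epsilon,N\}^2$. Learning $\mathcal C_L$ to error $\epsilon$ in $d_k$ takes $\Omega\big(\frac h\epsilon\sqrt{1+N/(k+h)}\big)$ queries, even with controlled access to $U$ and $U^\dagger$.
\end{theorem}
\begin{proof}
Put $L'=L/(2\theta)\ge2$. If $\|\Pi\|_{1,P}\le L'$, then $\|U_\Pi\|_{1,P}\le1+\theta L'\le L$.

A projector on $\log_2D$ qubits has at most $D^2$ nonzero Pauli coefficients, and their squares sum to at most $1$. So its Pauli $\ell_1$-norm is at most $D$. Let $D$ be the largest power of two not exceeding $\min\{L',N\}$. Lemma \ref{lm:lb1} gives $\Omega(h/\epsilon)$, which suffices when $N<2(k+h)$.

Otherwise $h=(L/\epsilon)^2$. Let $b$ and $\kappa$ be the largest powers of two not exceeding $L'^2$ and $N/(k+h)$, respectively. Then $b=\Theta(h)$, $b\kappa\le N$ and $2\le\kappa\le N/k$. The diagonal projector $\Pi_x$ has at most $b\kappa$ nonzero Pauli coefficients, and their squares sum to $1/\kappa$. Thus $\|\Pi_x\|_{1,P}\le\sqrt b\le L'$, and Lemma \ref{lm:lb2} gives the claim.
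\end{proof}

\subsection{Forward queries are not enough}

The proof below combines a random marking phase, as in \cite{Allen}, with the argument of Regev and Schiff \cite{RS}.

\begin{proposition}\label{prop:forward}
Learning $\mathcal C_3$ to error $1/10$ in $d_k$ takes $\Omega(N/k)$ queries if only controlled-$U$ is available.
\end{proposition}
\begin{proof}
We may assume $k\le N/2$. Let $\kappa$ be the largest power of two not exceeding $N/k$. Take $U=I+(e^{i\phi}-1)|x\rangle\langle x|\in\mathcal C_3$ on $\log_2\kappa$ qubits, with $x\in[\kappa]$ and $\phi\in[0,2\pi)$ uniform. Apply Lemma \ref{lm:dist} to the state that is uniform on the labels $x$ and $x'\ne x$ and maximally mixed on the other qubits. It gives $d_k(U,I)\ge2|\sin(\phi/2)|$, which exceeds $1/5$ with probability at least $0.93$. So the learner distinguishes this ensemble from $I$ with advantage at least $1/4$. Its final states $\Psi_{x,\phi}$ on $U$ and $\Psi$ on $I$ therefore satisfy $\EE\|\Psi_{x,\phi}-\Psi\|^2\ge1/16$.

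Let $P_x$ project onto control value $1$ and label $x$. The state $\Psi_{x,\phi}$ is a polynomial in $e^{i\phi}$. So its mean $\bar\Psi_x$ over $\phi$ is obtained by replacing every query with $I-P_x$. A query maps the current difference $\bar\Psi_x-\Psi$ to
\[
(I-P_x)(\bar\Psi_x-\Psi)-P_x\Psi .
\]
These two terms are orthogonal, so each query increases $\EE_x\|\bar\Psi_x-\Psi\|^2$ by at most $1/\kappa$. At the end,
\[
\frac1{16}\le\EE\|\Psi_{x,\phi}-\Psi\|^2=2\,\EE_x\operatorname{Re}\Psi^\dagger(\Psi-\bar\Psi_x)\le2\sqrt{T/\kappa}.\qedhere
\]
\end{proof}

\section{Special Cases and Examples}\label{sec:examples}

\subsection{Oracle identification}

\begin{corollary}
Let $\mathcal C$ be a set of $M\ge2$ unitaries whose pairwise diamond distances exceed $\epsilon$. An unknown member of $\mathcal C$ can be identified with $\tO((\sqrt{N\log M}+\log M)/\epsilon)$ queries to $U$ and $U^\dagger$.
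\end{corollary}
\begin{proof}
The metric entropy at scale $\delta$ is at most $\log M+O(\log(2/\delta))$. Apply Corollary \ref{cor:class} with $k=1$. The output is a member of $\mathcal C$ up to phase and is within $\epsilon$ of $U$, so it identifies $U$.
\end{proof}

\subsection{Circuits with few gates}

\begin{corollary}
Let $Cn^2\le g\le4^n$ for a sufficiently large constant $C$, and let $\epsilon\le1/200$. Learning circuits of at most $g$ two-qubit gates to error $\epsilon$ in $d_k$ takes $\tilde\Theta\big(\frac g\epsilon\sqrt{1+N/(k+g)}\big)$ queries to $U$ and $U^\dagger$.
\end{corollary}
\begin{proof}
Approximating each gate to accuracy $\delta/g$ bounds the metric entropy by $O(g\log(2ng/\delta))$. This gives the upper bound. The unitaries of Lemma \ref{lm:lb1} need $O(D^2)$ gates \cite{SBM}. Those of Lemma \ref{lm:lb2} are products of $b$ multi-controlled phases and need $O(bn^2)$ gates \cite{Barenco}. Take $D^2=\Theta(g)$. When $N\ge2(k+g)$, also take $b=\Theta(g/n^2)$ and $\kappa=\Theta(N/(k+g))$.
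\end{proof}

At $k=N$ the bound is $\tilde\Theta(g/\epsilon)$. Zhao et al.\ \cite{Zhao} asked whether $1/\epsilon$ scaling can be reached in the average case without their extra factor $\sqrt N$. Given inverse queries it can, up to $\mathrm{polylog}(N/\epsilon)$ factors.

\subsection{Hamiltonians of bounded Pauli \texorpdfstring{$\ell_1$}{l1}-norm and bounded Clifford extent}

\begin{corollary}
Result \ref{res:main} remains true if $\mathcal C_L$ is replaced by either of the following classes:
\begin{enumerate}
\item[(a)] the unitaries $e^{iA}$, where $A$ is Hermitian and $\|A\|_{1,P}\le L$;
\item[(b)] the unitaries $\sum_j\alpha_jV_j$, where each $V_j$ is Clifford and $\sum_j|\alpha_j|\le L$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Lemma \ref{lm:maurey} to $A$ and use $\|e^{iA}-e^{iA'}\|\le\|A-A'\|$. The hard instances $e^{i\theta\Pi}$ of Theorem \ref{th:lower} belong to the class. For (b), apply Lemma \ref{lm:maurey} to the $2^{O(n^2)}$ Cliffords modulo phase, and note that the class contains $\mathcal C_L$. Both upper bounds then follow as in Theorem \ref{th:upper}.
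\end{proof}

For class (a), the forward-query bound of \cite{HH} grows exponentially in $L$. For class (b), the guarantee of \cite{Dutt} corresponds to $k=N$.

\section{Conclusion and Future Work}\label{sec:conclusion}

With access to $U$ and $U^\dagger$, the cost of learning a unitary of bounded Pauli $\ell_1$-norm has two sources. One is the estimation of about $h$ parameters, which is needed on every input set $\mathcal A_k$. The other is a collection of about $h$ unstructured searches, which grow as the inputs become purer. The lack of a common eigenbasis makes these searches harder by logarithmic factors at most.

Our learner enumerates a net and projects onto high-dimensional convex sets. We do not know whether, for constant $L$ and $\epsilon$, the running time can also be brought down to $2^{n/2}\mathrm{poly}(n)$. It would also be interesting to remove the logarithmic factors from Result \ref{res:general}, and to treat input sets that are not unitarily invariant, such as the low-energy states of a fixed Hamiltonian.

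\end{document}
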